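# Following an Unmodified Leader: Exact Regret in Decentralized Cooperative Bandit Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A good assistant adapts to its partner and does not ask the partner to learn a protocol. We study this requirement in the bandit teams of Bıyık et al. (2022), where a leader picks a row, a follower simultaneously picks a column, and rewards are observed privately. Their regret theorem asks the leader to play every action twice. We let the leader run an unmodified fixed-horizon index policy, such as UCB or KL-UCB, and design only the follower. Our follower uses no rewards and does not know the leader's index. The team's regret is nevertheless $1+o(1)$ times what the leader would incur if it chose both actions itself. With KL-UCB, this is the Lai–Robbins constant for the leader's observations. The result extends to any number of followers, and a variant also has an explicit finite-horizon bound. Finally, we show that the earlier algorithm can deadlock and incur regret $T^{1-\varepsilon}$.

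## 1 Introduction

An experienced kitchen hand can help a chef develop a dish without tasting it. When the chef keeps returning to one pan, something there still needs to be tried. When the chef moves on, the last attempt has answered the question. We ask whether an AI agent can cooperate efficiently on such evidence alone.

Bıyık et al. (2022) introduced a decentralized Multi-Armed Bandit (MAB) model for this kind of teamwork. In their Partner-Aware UCB, the agent with the better view of the rewards leads, and the other agent predicts its actions. Their main theorem states logarithmic regret when the leader plays each action $L=2$ times. They point out that $L=1$, an ordinary UCB leader, is the desirable case for human partners, but they support it only empirically. The same is true of larger teams.

The case $L=1$ is difficult for two reasons. First, the leader reveals only the row of the team action it wants, and it can remain in that row forever if that action is never played. Second, it may change rows $\Theta(\log T)$ times without warning, so one wasted round per change already spoils the leading constant.

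Our approach rests on one observation: *the leader leaves a row only just after receiving the team action it wanted.* A change of row therefore identifies that action. Withholding the wanted action, in turn, keeps the leader in place, which lets the follower supply other actions before they are requested.

The paper makes three contributions:

- We give one reward-free follower that matches the single-agent regret, including the constant, of every leader in a class containing UCB and KL-UCB (Theorem 1).
- For the UCB leader, we give a variant that keeps this constant and has an explicit logarithmic bound at every horizon (Theorem 2).
- We show that the earlier theorem fails with the constants used in its proof, and that no follower can restore its inequality (Theorem 3).

## 2 Related Work

**Multi-Agent Multi-Armed Bandits.** Chang, Jafarnia-Jahromi, and Jain (2022) study coupled rewards under several information asymmetries. For observed actions and independent private rewards, Chang and Lu (2023) obtain regret $O(\sum_a \log T/\Delta_a)$. Nguyen, Parada, and Chang (2026) refine this for Bernoulli rewards, and state a leading constant that is twice the Lai–Robbins constant of one player. In the last two works, all players follow an agreed schedule and signal by deviating from it. Theorem 1 also applies to their model. It removes the factor of two, and the player whose rewards are used follows no protocol.

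**Leaders and Followers.** Kao, Wei, and Subramanian (2022) obtain near-optimal regret when the follower sees the leader's current action before moving. They enlarge the leader's exploration bonus to accommodate the follower. Our agents move simultaneously, and Theorem 2 borrows this idea with the roles reversed.

**Learning from a Learner.** In the assistive bandit of Chan et al. (2019), a robot that sees no rewards receives the human's full request before acting. It can therefore match the human by copying. Our follower sees only part of the request, and sees it one round late. Guo et al. (2022) estimate rewards from the times at which a passively observed learner abandons arms. Our use of row changes is in the same spirit, but our follower also controls which samples the learner receives.

## 3 Problem Setting

We use the model of Bıyık et al. (2022).

**Running Example.** A chef chooses a sauce while a robot chooses a garnish. The chef often learns whether a diner enjoyed the dish, and the robot rarely or never does.

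In round $t\le T$, the leader picks a row $i_t\in\mathcal A_L$ and the follower simultaneously picks a column $j_t\in\mathcal A_F$. Both sets have at least two elements. Both agents then observe the *cell* $a_t=(i_t,j_t)$, one of $K=|\mathcal A_L||\mathcal A_F|$. A Bernoulli reward with mean $\mu_{a_t}$ is drawn. The leader sees it with probability $p_{\max}>0$ and otherwise sees $0$. Independently, the follower does the same with probability $p_{\min}\le p_{\max}$. We allow $p_{\min}=0$.

We assume that the best cell $a_*$ is unique, and write $i_*$ for its row and $\mu_*$ for its mean. Let $\Delta_a=\mu_*-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$, and let $n_a(t)$ count the plays of $a$ up to round $t$. The team reward is the average of the two observations, so the regret is
$$\mathsf R(T)=\frac{p_{\max}+p_{\min}}2\sum_a\Delta_a\,\mathbb E[n_a(T)].$$
The leader's observations have means $\theta_a=p_{\max}\mu_a$, the largest being $\theta_*$.

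Let $j^*(i)$ be a best column of row $i$, and let $\tilde\Delta_{(i,j)}=\mu_{(i,j^*(i))}-\mu_{(i,j)}$. Theorem 1 of Bıyık et al. states that their algorithm, with $L=2$, satisfies
$$\mathsf R(T)\le(p_{\max}+p_{\min})\Delta_{\max}\Bigg[\sum_{i\ne i_*}\frac{16\log T}{p_{\max}^2\Delta_{(i,j^*(i))}^2}+\sum_i\sum_{j\ne j^*(i)}\frac{16\log T}{p_{\max}^2\tilde\Delta_{(i,j)}^2}+\frac{3K}2\Bigg].\tag{1}$$

## 4 Partner-Aware Learning with an Unmodified Leader

The leader keeps an index for each cell, which changes only when that cell is played. Its *target* is the cell of largest index, with ties broken in a fixed order, and it plays the target's row.

A *visit* is a maximal run of rounds in one row. The play in round $t$ is *endorsed* if $i_{t+1}\ne i_t$. An endorsed play is always a play of the target (Fact 1 in Appendix A).

**The Follower.** Algorithm 1 calls column 1 the *home* column and plays it by default. While the leader wants only home cells, it receives its target in every round, however often it changes rows.

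When the leader stalls, it wants some other cell. The follower finds that cell, waits until it can hold the leader in that row, and then plays the cell many times in advance. This makes stalls rare. Once a cell is endorsed at a count that only the best cell should reach, the follower commits to it. A fallback mode covers atypical samples, a familiar device in asymptotically optimal algorithms (e.g., Lattimore and Szepesvári 2017).

> **Algorithm 1: Follower**
>
> **Input:** $T\ge3$. Set $\lambda=\log T$, $H=\lceil\lambda\log\lambda\rceil$, $w=\lceil\lambda^{1/10}\rceil$, $b=\lceil\sqrt\lambda\rceil$.
>
> **Definition:** Let $i$ be the row of the latest round, and $v_j$ the number of plays of column $j$ so far in that round's visit. Let $m_a$ be the count of $a$ just after its latest play known to be endorsed, or $0$ if there is none. The leader is *held* if $v_j>w$ for all $j\neq1$ and the latest column was not 1. Ties are broken in a fixed order.
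>
> **Track** (the initial mode). Repeat this cycle:
> 1. *Wait.* Play column 1 until $v_1>w$. Call this visit *stalled*, and call its row $i^\circ$.
> 2. *Probe.* Until the leader is held in row $i^\circ$: play column 1 if the leader is held, and otherwise play a column $j\ne1$ with smallest $v_j$.
> 3. *Prepay.* For $b$ rounds, play the column with which the stalled visit ended (column 2 if it has not ended).
>
> **Balance.** Play the column of a least-played cell of row $i$.
>
> **Commit$(g)$.** If $i$ is the row of $g$, play the column of $g$. Otherwise play the column of a cell of row $i$ that has been played least since Commit began.
>
> **Transitions,** checked after every round. From Track or Balance, move permanently to Commit$(g)$ if some $m_g\ge H$. Otherwise, move from Track to Balance if some $n_a>m_a+\lambda$.

**The Leader.** Fix $\bar y\in[1,\infty]$ and a continuous function $V>0$ on $(0,\bar y)$ with $V(z)\ge z(1-z)$ on $(0,1)$. Define
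$$d(x,y)=\int_0^y\frac{(z-x)_+}{V(z)}\,dz,\qquad G(y)=d(0,y),$$
and assume $G(y)\to\infty$ as $y\to\bar y$. Let $\ell=\ell_T$ satisfy $\log T+3\log\log T\le\ell=O(\log T)$ for large $T$. Let $x_a(n)$ be the mean of the leader's first $n$ observations of $a$. An *index leader* uses the indices
$$f_a(n)=\sup\{y<\bar y:\ n\,d(x_a(n),y)\le\ell\},\qquad f_a(0)=\infty.$$
Two examples are of particular interest.

- The *UCB leader* has $V\equiv1$, $\bar y=\infty$ and $\ell=2\log T$, so $f_a(n)=x_a(n)+2\sqrt{\log T/n}$. This is the leader of Bıyık et al. with $L=1$, $\delta=T^{-2}$, and the exploration constant 2 used in their proof.
- The *KL-UCB leader* has $V(z)=z(1-z)$, $\bar y=1$ and $\ell=\log T+3\log\log T$. Then $d(x,y)$ is the Bernoulli divergence $\mathrm{kl}(x,y)$ for $x\le y$. This is the fixed-horizon form of the policy of Garivier and Cappé (2011).

**Theorem 1.** *Fix an instance with $\theta_*<1$ and any index leader. If the follower runs Algorithm 1, then as $T\to\infty$,*
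$$\mathbb E[n_a(T)]=(1+o(1))\,\frac{\ell}{d(\theta_a,\theta_*)}\qquad\text{for every }a\ne a_*.$$
*The same formula holds when the leader controls both coordinates. In particular,*
$$\lim_{T\to\infty}\frac{\mathsf R(T)}{\log T}=\frac{p_{\max}+p_{\min}}2\sum_{a\ne a_*}\begin{cases}4/(p_{\max}^2\Delta_a)&\text{for UCB},\\ \Delta_a/\mathrm{kl}(\theta_a,\theta_*)&\text{for KL-UCB}.\end{cases}$$

The idea is that endorsements stop once a suboptimal cell has been sampled as often as the leader wishes. On typical samples, Track keeps every count within $o(\log T)$ of its latest endorsement. Appendix B gives the proof.

## 5 Comparisons and Extensions

**Size of the Constant.** With the UCB leader, the coefficient of cell $a$ is smaller than in (1) by a factor of at least $8\Delta_{\max}/\Delta_a$. Near-ties inside suboptimal rows no longer matter. With the KL-UCB leader, the inequality $\mathrm{kl}(x,y)\ge(y-x)^2/(2y)$ for $x\le y$ bounds the limit by $\sum_{a\neq a_*}2\mu_*/\Delta_a$, whatever the observabilities.

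**Optimality.** We recall the lower bound of Lai and Robbins (1985). Suppose a policy has regret $o(T^\alpha)$ for all $\alpha>0$ on all instances with $\mu_*<1$. Then on each of them, $\liminf\mathbb E[n_a(T)]/\log T\ge1/D_a$, where $D_a$ is the divergence between the observation laws of $a$ and $a_*$.

For a central controller that sees both agents' observations, $D_a=\mathrm{kl}(q\mu_a,q\mu_*)$ with $q=1-(1-p_{\max})(1-p_{\min})$. Indeed, given that someone saw a reward, the law of who saw it does not depend on the cell.

If $p_{\max}=1$, as in the user studies of Bıyık et al., or if $p_{\min}=0$, then $q=p_{\max}$. In these cases our team with a KL-UCB leader is asymptotically optimal even among centralized policies.

**Finite Horizons.** A follower that does see rewards can use them as a safeguard. In *Safe* mode, it plays the column maximizing $x^F_a+4\sqrt{\log T/n_a}$ in the leader's latest row, where $x^F_a$ is its own empirical mean. This is the follower of Bıyık et al. with window $W=1$ and a doubled bonus. The *guarded follower* runs Algorithm 1, but moves permanently to Safe in three cases:

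- instead of entering Balance;
- instead of entering Commit$(g)$, unless $m_g>9n_a$ for all $a\ne g$;
- once more than $\lambda$ rounds of Commit$(g)$ have played a cell other than $g$.

**Theorem 2.** *Let $p_{\min}>0$ and $\gamma_{(i,j)}=p_{\max}\Delta_{(i,j^*(i))}+p_{\min}\tilde\Delta_{(i,j)}$. For every $T\ge3$, the UCB leader and the guarded follower satisfy*
$$\mathsf R(T)\le(p_{\max}+p_{\min})\Delta_{\max}\Bigg[\sum_{a\ne a_*}\frac{22\log T}{\gamma_a^2}+4K\Bigg].$$
*If $\theta_*<1$, they also satisfy the conclusion of Theorem 1.*

**Revisiting the Earlier Bound.** The proof of (1) has two gaps. Its Lemma 2 assumes that each suboptimal cell reaches a prescribed count, although the follower may stop sampling the cell earlier. Its last display also replaces $p_{\min}$ by $p_{\max}$. The next result shows that both gaps matter.

**Theorem 3.**

1. *For every $\varepsilon>0$, there is a $2\times2$ instance with distinct means and $p_{\max}=p_{\min}=1/2$ on which Partner-Aware UCB has $\mathsf R(T)\ge T^{1-\varepsilon}$ for all large $T$. Here $L=2$, $W=1$, $\delta=T^{-2}$, and both exploration constants equal 2.*
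2. *Let $T$ be large, $p_{\max}=1$ and $p_{\min}\le T^{-2}$, and let the UCB leader play each action $L\in\{1,2\}$ times. There are two $2\times2$ instances on which the right side of (1) is $O(\log^7T)$, such that every follower has $\mathsf R(T)\ge T/(10\log^3T)$ on one of them.*

Part 2 also explains why Theorem 1 is asymptotic and why Theorem 2 involves $p_{\min}$.

**Generalization to More Agents.** Algorithm 1 is a deterministic function of the public action history. Any number of followers can run it with the product of their action sets as the columns, each playing its own coordinate. The play counts in Theorem 1 are unchanged.

**Generalization to Other Bandits.** The proof of these counts uses only that the leader's observations of each cell are i.i.d. in $[0,1]$, with a unique largest mean below 1. It therefore covers flipped rewards, as well as the independent rewards of Nguyen, Parada, and Chang (2026).

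## 6 Conclusion

**Summary.** To first order, an index leader loses nothing by handing one coordinate of its action to a suitable partner. The leader needs no repetition or signalling, and the partner needs no rewards.

**Limitations and Future Work.** Our parameters were chosen for the proof, and the asymptotics set in slowly. We assume a known horizon and a unique best cell. Anytime and randomized leaders, including Thompson sampling, do not satisfy Fact 1 and are not covered. When $0<p_{\min}\le p_{\max}<1$, the follower's rewards carry extra information, and we leave open how much of it can be used with an unmodified leader.

# Appendix

Appendix A explains the parameters and records the basic fact about endorsements. Appendices B, C and D prove Theorems 1, 2 and 3.

Throughout, each cell's observations are drawn in advance. We write $h=\log\lambda$ and $\rho(n)=\sqrt{\lambda/n}$, with $\rho(0)=\infty$. We use the Chernoff–Hoeffding bounds for the mean $x$ of $n$ i.i.d. $[0,1]$ variables with expectation $\theta$:
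$$\mathsf P(|x-\theta|>u)\le2e^{-2nu^2},\qquad \mathsf P(x<\theta,\ n\,\mathrm{kl}(x,\theta)\ge u)\le e^{-u}.$$

## A Effect of Parameters $w$, $b$ and $H$

The window $w$ is long enough that $w$ plays of any cell outweigh one play of any other. A cycle wastes $O(w^3)$ rounds, there are $O(H/b)$ cycles, and prepaying overshoots by at most $b$. We therefore need $b+w^3H/b=o(\lambda)$. The threshold $H$ eventually exceeds every fixed multiple of $\lambda$. It also satisfies $\sqrt{H/\lambda}=o(h)$, which Lemma 2 requires.

**Fact 1.** *An endorsed play is a play of the target.*

*Proof.* If another cell of the row is played, only its index changes. The next target is then the old target or the played cell, and both lie in the same row. ∎

## B Proof of Main Theorem

In this section $T$ is large, and constants may depend on the instance and the leader. Define the *position* of a cell after $n$ plays by
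$$\psi_a(n)=\ell/G(f_a(n)),$$
read as $0$ if $f_a(n)\ge\bar y$. A larger index means a smaller position, so the target always has minimal position.

Let $\psi^\circ=\ell/G(\theta_*)$, $M=(K+2)H$ and $\eta=w^{-1/8}$. Define the good event
$$\mathcal E=\{|x_a(n)-\theta_a|\le\rho(n)\ \ \forall a,\ 1\le n\le T\}\ \cap\ \{\psi_{a_*}(n)<\psi^\circ-2\ \ \forall n\le M\}.$$
Define also the typical event $\mathcal T$: for every cell $a$, each run of at least $\sqrt w$ consecutive observations among the first $M$ has average within $\eta$ of $\theta_a$. Then $\mathsf P(\mathcal T^c)\le2KM^2e^{-2w^{1/4}}$, which decays faster than any power of $\lambda$.

**Lemma 1.**

*(a) On every sample path, $\psi_a(n+1)\le\psi_a(n)+1$.*

*(b) On $\mathcal T$, $\psi_a(m')>\psi_a(m)+1$ whenever $m\ge0$ and $m+w\le m'\le M$.*

*Proof.* Drop the subscript $a$. Let $S_n=nx(n)$ and $Z(n,y)=\int_0^y(nz-S_n)_+\,dz/V(z)$. For $n\geq1$, we have $f(n)<\bar y$ and $Z(n,f(n))=\ell$, unless $x(n)=1=\bar y$. If $y=f(n)<\bar y$ and $x=x(n)$, then $(z-x)_+\le z(1-x/y)$ for $z\le y$. Hence
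$$\psi(n)=n\,d(x,y)/G(y)\le n-S_n/y.\tag{2}$$
In all cases $\psi(n)\le n$.

(a) We may assume $n\ge1$ and $y':=f(n+1)<f(n)$. Put $\psi'=\psi(n+1)$. By (2), $nz-S_n\ge(\psi'-1)z$ for $z\ge y'$. Also,
$$Z(n,y')\ge Z(n+1,y')-G(y')=(\psi'-1)G(y').$$
So every $u\in(y',f(n))$ satisfies $\ell\ge Z(n,u)\ge(\psi'-1)G(u)$. Letting $u\uparrow f(n)$ proves (a).

(b) We first show that, for some constant $c>0$,
$$\psi(n)\ge cn/h\qquad(\sqrt w\le n\le M).\tag{3}$$
Let $y^\circ=(1+\theta_*)/2$. If $f(n)\le y^\circ$, then $\psi(n)\ge\ell/G(y^\circ)$, which suffices because $M=O(\lambda h)$. Otherwise, by (2), $\psi(n)/n$ is the average of the nondecreasing function $(1-x(n)/z)_+$ against $dG$ on $(0,f(n))$. It is therefore at least $d(\theta_*+\eta,y^\circ)/G(y^\circ)$, which is bounded away from zero.

If $m<\sqrt w$, then (3) gives $\psi(m')-\psi(m)\ge cw/h-\sqrt w>1$.

Otherwise let $x=x(m)$, $y=f(m)$ and $k=m'-m$. Let $\tilde x$ be the average of the $k$ new observations, so that $|\tilde x-x|\le2\eta$. Then
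$$Z(m',y)\ge\ell+k\int_x^y\frac{z-\tilde x}{V(z)}\,dz\ge\ell+k\,d(x,y)-O(\eta)\,kG(y)\ge\ell+\frac{ck}{2h}G(y).$$
For $\theta_a>0$, the middle step uses $\int_x^ydz/V\le G(y)/x$ and $x\ge\theta_a/2$. For $\theta_a=0$, we have $x=\tilde x=0$ almost surely and there is no error term. The last step uses (2), (3) and $\eta h\to0$.

It follows that $y':=f(m')<y$ and $Z(m',y)-\ell\le m'(G(y)-G(y'))$. Using (3) again,
$$\psi(m')-\psi(m)=\psi(m')\Big(1-\frac{G(y')}{G(y)}\Big)\ge\frac{cm'}h\cdot\frac{ck}{2hm'}\ge\frac{c^2w}{2h^2}>1.\qquad∎$$

**Lemma 2.** *We have $\mathsf P(\mathcal E^c)=O(1/T)$. For each fixed $\zeta>0$ and large $T$, the following hold on $\mathcal E$ for $n\le T$:*

*(a) $f_{a_*}(n)>\theta_*-\zeta$;*

*(b) $f_a(n)<\theta_a+\zeta$ for all $a$ and $n\ge H-1$;*

*(c) $\psi_a(n)>\psi^\circ-1$ for all $a$ and $n\ge\lambda^4$.*

*In particular, a suboptimal cell with count at least $H-1$ is never the target.*

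*Proof.* For $k=1,2$, define $y_k$ by $G(y_k)=\ell/(\psi^\circ-k)$. Since $G'(\theta_*)>0$, we have $y_k-\theta_*=\Theta(1/\lambda)$.

The first part of $\mathcal E$ fails with probability at most $2K/T$. Suppose it holds, but the second part fails at some $1\le n\le M$, and let $x=x_{a_*}(n)$. Then $n\,d(x,y_2)\ge\ell$, so
$$n\,d(x,\theta_*)\ge\ell-O\Big(\frac n\lambda\Big(\rho(n)+\frac1\lambda\Big)\Big)\geq\ell-O(\sqrt h)\ge\lambda+2h.$$
Because $V(z)\ge z(1-z)$, this forces $x<\theta_*$ and $n\,\mathrm{kl}(x,\theta_*)\ge\lambda+2h$. A union bound gives probability at most $Me^{-\lambda-2h}=o(1/T)$.

For (a), $f_{a_*}(n)>\theta_*$ if $n\le M$. For larger $n$, $f_{a_*}(n)\ge x_{a_*}(n)\ge\theta_*-h^{-1/2}$.

For (b), we may take $\zeta<1-\theta_*$. Uniformly over $n\ge H-1$, we have $x_a(n)\to\theta_a$ and $\ell/n\to0$. Thus $n\,d(x_a(n),\theta_a+\zeta)>\ell$.

For (c), $x_a(n)\le\theta_*+\lambda^{-3/2}$ gives $d(x_a(n),y_1)=\Omega(\lambda^{-2})$. Thus $n\,d(x_a(n),y_1)>\ell$. ∎

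We now turn to the follower. By the transition rules, all counts are at most $H+\lambda\le2H$ after each round of Track. So Track lasts at most $2KH$ rounds.

**Lemma 3.** *On $\mathcal T$, every cell satisfies $n_a-m_a=O(\lambda^{4/5}h)$ after every round of Track. In particular, Balance is never entered.*

*Proof.* All counts below are at most $M$, so Lemma 1(b) applies.

*Step 1: a cell already played $w$ times in the current visit is not the target.* Let $P$ be the position of the cell that ended the previous visit, just before that play. By Fact 1, all positions were then at least $P$. By Lemma 1(a), that cell has position at most $P+1$ throughout the current visit. By Lemma 1(b), a cell played at least $w$ times in this visit has position above $P+1$. For the first visit, compare with an unplayed cell of another row.

*Step 2: the effect of holding.* Suppose the leader is held. By Step 1, the latest play was not of the target, so the leader stays in its row. Again by Step 1, its target is then the home cell of that row. This has three consequences.

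- Probe plays home cells only as targets, and never plays $e=(i^\circ,1)$.
- The leader cannot be held during the remainder of the stalled visit, where $v_1>w$. So that visit ends during Probe, with an endorsed play of a cell $(i^\circ,j)$ with $j\ne1$.
- The leader remains held throughout Prepay. Thus Prepay plays only $(i^\circ,j)$, and the first round of the next Wait plays $e$ as the target.

*Step 3: when Wait ends, $e$ has been played at most $w+1$ times since it was last played as the target* (or since the start, if it never was). Suppose Wait plays a home cell that is not the target. The target is then another cell of that row, and it outranks all cells of other rows until Wait ends. So this visit is the stalled one, and it contains at most $w+1$ rounds of Wait. By Step 2, there are no other non-target plays of home cells, and those from earlier cycles were followed by a play of the same cell as the target.

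*Step 4: each Probe lasts $O(w^3)$ rounds.* Let $u$ be the last round before Probe in which $e$ was played as the target, and let $P$ be its position at the start of that round. If there is no such round, take $u=1$ and $P=0$. At the start of round $u$, all positions were at least $P$.

By Step 3 and Lemma 1(a), $e$ has position at most $P+w+2$ throughout Probe. By Lemma 1(b), applied $w+2$ times, a cell played at least $w(w+2)$ times from round $u$ on has a larger position. So Probe contains at most $Kw(w+2)$ plays of targets. By Fact 1, it meets $O(w^2)$ visits.

Apart from the first round of a visit, each Probe round is of one of three kinds:

- it plays a column $j\ne1$ with $v_j\le w$;
- it plays the home cell as the target;
- it directly follows a play of the home cell.

Using Step 1 for the last two kinds, each occurs $O(w)$ times per visit. This proves Step 4.

*Step 5: counting.* At most $1+2KH/b$ cycles are begun. Consider the plays of $a$ since its latest known endorsement.

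- They include at most one Prepay, since each Prepay of $a$ follows an endorsement of $a$ in the same cycle.
- Each Probe contributes $O(w^3)$ of them.
- Each Wait contributes at most $w+1$, since all its visits but the latest end with an endorsed home play.

The total is $O(b+w^3H/b)=O(\lambda^{4/5}h)$. ∎

The probability of $\mathcal T^c$ need not be $O(1/T)$, so we also need a guarantee on $\mathcal E$ alone.

**Lemma 4.** *On $\mathcal E$, the follower enters Commit$(a_*)$ within $O(\lambda^4)$ rounds.*

*Proof.* By Fact 1 and Lemma 2, only $a_*$ can satisfy $m_g\ge H$.

Call an endorsed play *early* if it leaves its cell's count below $H$. There are fewer than $KH$ early plays. Let $s$ be the last endorsed round such that all endorsed plays up to and including round $s$ are early. Take $s=0$ if there is none.

We claim that $n_a(s)\le M$ for all $a$. Track leaves all counts at most $2H$. Every visit up to round $s$ ends with an early play, so its row contains a cell with count below $H$ throughout. Hence a Balance round up to round $s$ plays a cell with count below $H$, unless it is the first round of a visit. There are at most $KH$ such first rounds, which proves the claim.

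If $s\ge1$, the cell played in round $s$ was the target. Its position was at most that of $a_*$, and so below $\psi^\circ-2$ by the claim and the definition of $\mathcal E$. By Lemma 1(a), its position is below $\psi^\circ-1$ throughout the next visit. If $s=0$, an unplayed cell of another row has this property.

By Lemma 2(c), every target during this next visit has count below $\lambda^4$. So does every cell that Balance plays in it after its first round. The visit therefore lasts $O(\lambda^4)$ rounds, and since $s\le KM$, it ends before round $T$. By the choice of $s$, its last play is not early, so Commit begins. ∎

**Lemma 5.** *Suppose that no suboptimal cell is the target once it has been played $k$ times in Commit$(a_*)$. Then this mode contains at most $3Kk+3$ suboptimal plays.*

*Proof.* If $i_t=i_{t-1}=i_*$, then $a_*$ is played. If $i_t=i_{t-1}\ne i_*$, the target has fewer than $k$ plays in this mode, and hence so does the played cell. There are at most $Kk$ such rounds.

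By Fact 1, at most $Kk+1$ row changes leave a row other than $i_*$. Of any two consecutive row changes, at least one is of this kind. So there are at most $2Kk+3$ rounds with $i_t\ne i_{t-1}$. ∎

*Proof of Theorem 1.* Let $\tau_a=\ell/d(\theta_a,\theta_*)$ and fix $\varepsilon\in(0,1)$. Choose $\zeta\in(0,1-\theta_*)$ so that, for all $a\ne a_*$, we have $2\zeta<\theta_*-\theta_a$ and
$$(1-\varepsilon)\,d(\theta_a,\theta_*+\zeta)<d(\theta_a,\theta_*)<(1+\varepsilon)\,d(\theta_a,\theta_*-\zeta).$$
On $\mathcal E\cap\mathcal T$, every $a\ne a_*$ then satisfies
$$f_a(n)>\theta_*+\zeta\ \text{ for }n\le(1-\varepsilon)\tau_a,\qquad f_a(n)<\theta_*-\zeta\ \text{ for }(1+\varepsilon)\tau_a\le n\le T.\tag{4}$$
For $\sqrt w\le n\le M$, this follows from $\mathcal T$ and the continuity of $d$. For smaller $n$, it follows from $nG(\theta_*+\zeta)<\ell$. For larger $n$, it follows from Lemma 2(b).

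Work on $\mathcal E\cap\mathcal T$. By Lemmas 3 and 4, Track leads directly to Commit$(a_*)$. By (4), Lemma 2(a) and Fact 1, $m_a\le(1+\varepsilon)\tau_a+1$ for $a\neq a_*$. So Lemma 3 gives $n_a\le(1+\varepsilon)\tau_a+o(\lambda)$ when Commit begins.

At the endorsed play that triggers Commit, the target $a_*$ has index below $\theta_*+\zeta$, by Lemma 2(b). So (4) gives $n_a>(1-\varepsilon)\tau_a$ at that time. Lemma 5 now applies with $k=\lceil2\varepsilon\max_{a\neq a_*}\tau_a\rceil$. We obtain
$$|n_a(T)-\tau_a|\le C\varepsilon\lambda+o(\lambda),$$
with $C$ independent of $\varepsilon$.

On $\mathcal E$ alone, Lemma 4 and Lemma 5 with $k=H$ give $n_a(T)=O(\lambda^4)$. Therefore
$$\mathbb E|n_a(T)-\tau_a|\le C\varepsilon\lambda+o(\lambda)+O(\lambda^4)\,\mathsf P(\mathcal T^c)+T\,\mathsf P(\mathcal E^c)=C\varepsilon\lambda+o(\lambda).$$
Since $\varepsilon$ is arbitrary, the formula follows.

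If the leader controls both coordinates, only targets are played. On $\mathcal E$, suboptimal counts stay below $H$, so $a_*$ is eventually the target with count at least $H$. On $\mathcal E\cap\mathcal T$, (4) and Lemma 2 then give $(1-\varepsilon)\tau_a<n_a(T)\le(1+\varepsilon)\tau_a+1$. The same formula follows. ∎

## C Proof of the Finite-Horizon Bound

Except with probability $4K/T$, both agents' empirical means are within $\rho(n)$ of their expectations, for all cells and all $n\le T$. Work on this event. The leader's index lies in $[\theta_a+\rho(n_a),\theta_a+3\rho(n_a)]$, so every target $c$ satisfies
$$3\rho(n_c)\ge p_{\max}\Delta_c.\tag{5}$$
Note also that $\gamma_a\le p_{\max}\Delta_a\le1$.

*Track.* By (5) and Fact 1, $m_a\le9\lambda/\gamma_a^2+1$ for $a\neq a_*$. So Track plays $a$ only when its count is at most $10\lambda/\gamma_a^2+1$.

*Commit.* If Commit$(g)$ is entered with $g\ne a_*$, then $g$ was the target at a count $n\ge9n_{a_*}$. This gives $\theta_g+3\rho(n)\ge\theta_*+\rho(n_{a_*})\ge\theta_*+3\rho(n)$, a contradiction. So Commit contains at most $\lambda+1$ suboptimal plays.

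*Safe, without a row change.* Suppose $i_t=i_{t-1}=i$, the target is $c$, and $a\ne a_*$ is played. Comparing the follower's indices and using (5),
$$p_{\min}\mu_a+5\rho(n_a)\ge p_{\min}\mu_c+3\rho(n_c)\ge p_{\min}\mu_*+(p_{\max}-p_{\min})\Delta_{(i,j^*(i))}.$$
Thus $5\rho(n_a)\ge\gamma_a$, that is, $n_a\le25\lambda/\gamma_a^2$. Together with Track, these rounds account for at most $25\lambda/\gamma_a^2+2$ plays of $a$.

*Row changes.* By (5) and Fact 1, at most $S=\sum(9\lambda/\gamma_a^2+1)$ row changes leave a row other than $i_*$, where the sum is over the at most $K-2$ cells outside row $i_*$. So there are at most $2S+1$ row changes.

Altogether there are at most $44\sum_{a\ne a_*}\lambda/\gamma_a^2+4K$ suboptimal plays. The failure event adds at most $4K$ in expectation. Multiplying by $(p_{\max}+p_{\min})\Delta_{\max}/2$ gives the bound.

For the last claim, take $\varepsilon$ small in Appendix B. On $\mathcal E\cap\mathcal T$, no guard is triggered for large $T$. Indeed, Balance is not entered, suboptimal counts are $O(\lambda)=o(H)$, and Commit has fewer than $\lambda$ suboptimal plays. The complementary event has probability $o(1)$, so by the pathwise bound above it contributes $o(\lambda)$ suboptimal plays in expectation. ∎

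## D Proof of the Lower Bounds

**Part 1.** Both agents use their own empirical mean plus $2\rho(n)$ as an index. The leader chooses its row once per *block* of two rounds. The follower maximizes its index within the leader's previous row.

Fix $\beta\in(0,1/30)$ and let both agents' observations have means
$$\theta_{11}=\tfrac14+\beta^2,\qquad\theta_{12}=0,\qquad\theta_{21}=\tfrac14,\qquad\theta_{22}=\tfrac14-\beta,$$
so that $\mu=2\theta$. Let $N_1=\lceil4\lambda/\beta^2\rceil$ and $N_2=\lfloor4\lambda/(\beta-\beta^2)^2\rfloor$. Then $N_2-N_1\ge8\lambda/\beta-2>200\lambda$ for large $T$.

*A disagreement.* Let $\mathcal F$ be the event that, for all $n\in[\lambda,N_2]$, the leader's empirical mean of $(2,2)$ is at least $\theta_{22}+3\beta^2$ and the follower's is at most $\theta_{22}-\beta^2$. On $\mathcal F$:

- the leader's index of $(2,2)$ is at least $\theta_{11}+\beta^2$ for all $n\le N_2$;
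- the follower's index of $(2,2)$ is below $1/4$ for all $n\in[N_1,N_2]$.

To bound $\mathsf P(\mathcal F)$, modify the law of this cell's observations. Move mass $4\beta^2$ from "only the follower sees 1" to "only the leader sees 1". Both outcomes originally have mass $\mu_{22}/4\geq1/10$, so the divergence per sample is $O(\beta^4)$. Under the modified law, $\mathcal F$ has probability $1-o(1)$ by the strong law of large numbers. The data-processing inequality gives
$$(1-o(1))\log\frac1{\mathsf P(\mathcal F)}\le O(N_2\beta^4)+\log2.$$
Hence $\mathsf P(\mathcal F)\ge T^{-C\beta^2}$ for large $T$, with an absolute constant $C$.

*Few accidental samples.* Condition on any observations of $(2,2)$ for which $\mathcal F$ holds. A *spill* is a play of $(2,2)$ when the previous row was 1 and $n_{12}\le64\lambda$.

After a spill, the follower's preference for $(1,2)$ within row 1 persists until the next block in row 1. If the first round of that block does not play $(1,2)$, it plays $(1,1)$. With conditional probability at least $1/2$, the follower then sees 0, its index of $(1,1)$ drops, and it plays $(1,2)$ in the second round.

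More than $200\lambda$ spills would thus require $\lfloor200\lambda\rfloor$ such trials with at most $64\lambda$ successes. This has probability $o(1)$. So with probability $1-o(1)$, there are at most $200\lambda$ spills, and all empirical means of the other three cells are within $\rho(n)$ of their expectations. Assume both.

*The deadlock.* The follower's indices of $(1,1)$ and $(2,1)$ always exceed $1/4$, and its index of $(1,2)$ is $2\rho(n_{12})$. So every play of $(2,2)$ at a count in $[N_1,N_2]$ is a spill. Hence $n_{22}(T)\le N_2$, and the leader's index of $(2,2)$ never falls below $\theta_{11}+\beta^2$.

Once $n_{11}>9\lambda/\beta^4$, both agents' indices of $(1,1)$ are below $\theta_{11}+\beta^2$. A further block in row 1 then requires $2\rho(n_{12})\ge\theta_{11}+\beta^2$, and it plays $(1,2)$ at least once if it is completed. There are $O(\lambda)$ such blocks, so $n_{11}(T)=O(\lambda)$. Therefore
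$$\mathsf R(T)\ge(1-o(1))\,\beta^2\,T^{1-C\beta^2}.$$
It remains to choose $\beta$ with $C\beta^2<\varepsilon$. ∎

**Part 2.** Let $\mu_{21}=1/4$ and $\mu_{22}=0$. The set $\{k/n+2\rho(n):0\le k\le n,\ 1\le n\le144\lambda\}$ has $O(\lambda^2)$ elements. So it misses some interval $J=(x,x+4\kappa)\subset(1/2,3/4)$ with $\kappa=\Theta(\lambda^{-2})$.

Let $\Delta=\lambda^{-3}$. The two instances give row 1 the means $x+\kappa$ and $x+\kappa+\Delta$, in the two possible orders. Every gap in (1) is at least $\Delta$, so its right side is $O(\lambda^7)$.

With probability $1-O(1/T)$, the follower sees only zeros and all of the leader's empirical means are within $\rho(n)$ of their expectations. On this event, no index of row 2 ever lies in $J$, because these indices are below $1/2$ for $n>144\lambda$. Every index of row 1 lies in $J$ once $n>N:=\lceil9\lambda/\kappa^2\rceil$. Replacing the latter indices by the constant $x+2\kappa$ therefore changes none of the leader's rows.

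Consider the process with this replacement, in which the follower is shown only zeros. It depends on the instance only through the first $N$ observations of each cell of row 1. The divergence between the two laws of these observations is $O(N\Delta^2)=O(1/\lambda)$. By Pinsker's inequality, the two laws of the original action sequence are within $o(1)$ in total variation.

Apply this to the event $\{n_{11}(T)>T/2\}$. On one of the two instances, at least $T/2$ plays are suboptimal with probability at least $1/2-o(1)$. Each costs at least $\Delta/2$, so $\mathsf R(T)\ge(1/8-o(1))T\Delta\ge T/(10\lambda^3)$. ∎
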